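# MNL-Bandit: Minimax Regret for Arbitrary Preferences and Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers assortments of $N$ products to $T$ consumers who choose according to an unknown multinomial logit (MNL) model. Agrawal, Avadhanula, Goyal and Zeevi proved a regret bound of $O(\sqrt{NT\log NT}+N\log^2 NT)$, assuming that no product is more attractive than the no-purchase option. We give a policy with regret $O(\sqrt{NT})$. The bound has no logarithmic factor and no additive term. It holds with an absolute constant for all attraction parameters and every downward-closed family of assortments. When assortments are limited to $K$ products, we determine the minimax regret up to absolute constants for all $N\ge2$, $K$ and $T$. With $m=N-K$, it is of order
$$\sqrt T+\frac mN\min\Big\{T,\sqrt{NT\log(eN/m)}\Big\}.$$
This settles two open problems of Chen and Wang and describes the transition between the capacitated rate $\sqrt{NT}$ and the uncapacitated rate $\sqrt T$.

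## 1. Introduction

### 1.1. Overview of the problem

A seller who does not know consumer preferences must learn them from purchases, and the assortments displayed for this purpose may earn less than the best one. In the MNL-Bandit problem, choices follow a multinomial logit model with unknown attraction parameters $v_1,\dots,v_N$, and the no-purchase option has attraction $v_0=1$. A policy is judged by its regret, the expected revenue it loses relative to a seller who knows the parameters. We study the exact order of the best worst-case regret.

**Related literature.** Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) analyzed policies that separate exploration from exploitation. Our starting point is the upper confidence bound (UCB) policy of Agrawal et al. (2019). Their main theorem gives regret $O(\sqrt{NT\log NT}+N\log^2NT)$ if $v_i\le1$ for all $i$ and subsets of feasible assortments are feasible. For general parameters, with $B=\max\{1,v_1,\dots,v_N\}$, their bound is
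$$O\big(\sqrt{BNT\log NT}+N\log^2NT+BN\log NT\big).$$

Later bounds retain logarithmic factors. For $v_i\le 1$, Thompson sampling attains $\tilde O(\sqrt{NT})$ (Agrawal et al. 2017), and Dong et al. (2020) obtain $O(\sqrt{NT\log T})$ with few assortment changes. The recent position-aware policy of Chen et al. (2026) also has an $\tilde O(\sqrt{NT})$ guarantee. For large parameters, Saha and Gaillard (2024) obtain $O(\sqrt{\min\{B,N\}NT}\log T)$ as $T\to\infty$.

Chen and Wang (2018) proved a lower bound of $\Omega(\min\{T,\sqrt{NT}\})$ for capacities $K\le N/4$, and Peeters and den Boer (2022) extended it to arbitrary revenue vectors. Chen and Wang asked whether the logarithmic gap can be closed, and how the regret behaves for $K\ge N/2$. For $K=N$, Chen et al. (2021) showed that the minimax regret is $\Theta(\sqrt T)$, and they too raised the question of the transition between the two rates.

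Our policy draws on several earlier ideas.

- Repeating an assortment until a no-purchase occurs is due to Agrawal et al. (2019).
- Linearizing the MNL objective at a revenue threshold is classical; see Rusmevichientong et al. (2010). Dong et al. (2020) lower such a threshold in an outer loop and learn the assortment in an inner loop. Theirs is the design closest to ours.
- Confidence levels that depend on the ratio of the horizon to the sample size come from Audibert and Bubeck (2009). Chen et al. (2021) use them for assortments.
- Our inner loop is mirror descent for combinatorial semi-bandits with a square-root regularizer (Audibert and Bubeck 2009, Audibert et al. 2014). For large capacities we use the hybrid regularizer of Zimmert et al. (2019).

### 1.2. Contributions

**An optimal regret bound for arbitrary parameters.** Theorem 1 gives regret $O(\sqrt{NT})$ uniformly over $\mathbf v\in[0,\infty)^N$. Relative to the main theorem of Agrawal et al. (2019), it removes the logarithm, the additive term and the assumption $v_i\le v_0$. If every maximal feasible assortment has at least $\kappa$ products, the bound improves to $O(\sqrt{(N-\kappa+1)T})$.

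**The minimax regret for every capacity.** Theorems 2 and 3 give matching bounds under a cardinality constraint. For $T\ge N$, the rate $\sqrt{NT}$ persists as long as $K/N$ is bounded away from one. The rate $\sqrt T$ holds for all horizons exactly when $N-K=O(\sqrt{N/\log N})$.

**Outline.** Section 2 states the problem and Section 3 the policy. Section 4 contains the main upper bound, and Section 5 the lower bounds. Section 6 treats large capacities and unknown horizons. The appendices contain the proofs.

## 2. Problem formulation

**The basic assortment problem.** Product $i\in[N]=\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,\infty)$. Put $v_0=1$ and $r_0=0$. A consumer who is offered $S\subseteq[N]$ chooses $i\in S\cup\{0\}$ with probability $v_i/(1+\sum_{j\in S}v_j)$. The expected revenue is
$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+\sum_{i\in S}v_i}.$$
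The feasible assortments form a known family $\mathcal S$. Let $S^*$ maximize $R$ over $\mathcal S$, and let $R^*=R(S^*)$. We discard products that belong to no feasible assortment.

**The online problem.** In period $t$, a policy $\pi$ selects $S_t\in\mathcal S$ from past observations and its own randomization. It then observes the choice $c_t$, which is independent of the past given $S_t$. The regret is
$$\mathrm{Reg}_\pi(T,\mathbf v)=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t)\big)=TR^*-\mathbb E\sum_{t=1}^Tr_{c_t}.$$

**Notation.** Let $\mathbf 1_S$ be the incidence vector of $S$, and let $P=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}$. We write $a_+=\max\{a,0\}$ and, for a vector $g$, $g(S)=\sum_{i\in S}g_i$. The Bregman divergence of a convex function $\psi$ is
$$B_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle.$$

## 3. The proposed policy

### 3.1. Challenges and overview

UCB analyses require all $N$ parameter estimates to be optimistic at once, which costs a logarithmic factor. We maintain a single optimistic estimate $u$ of the number $R^*$. The policy tries to earn a target $\theta$ slightly below $u$, and lowers $u$ only after repeated failures.

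For a target $\theta\in[0,1]$, define the *gains*
$$g_i=v_i(r_i-\theta)_+.$$
Since $\sum_{i\in S^*}v_i(r_i-R^*)=R^*$, we have
$$\theta\le R^*\quad\Longrightarrow\quad g(S^*)\ge\theta. \tag{3.1}$$
Earning the target is therefore a linear learning problem. Three difficulties remain.

First, general semi-bandit bounds grow with the assortment size. We avoid this by weighting the regularizer with a central point of $P$.

Second, the attractions are unbounded, so the wait for a no-purchase can be arbitrarily long. We offer only products with $r_i>\theta$, so that every purchase earns more than the target. We also truncate the purchase counts used for learning.

Third, searching for the target must not reintroduce a logarithm. We choose the decrements of $u$ so that revenue earned under earlier, higher targets pays for the failed attempts.

### 3.2. Details of the policy

Let $\bar x$ maximize $\sum_i\log x_i$ over $P$. This is the proportionally fair point of $P$ (Kelly 1997). Its coordinates are positive, and its optimality condition is
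$$\sum_{i=1}^N x_i/\bar x_i\le N\qquad\text{for all }x\in P. \tag{3.2}$$
Let $\kappa\ge1$ be an integer such that every inclusion-maximal member of $\mathcal S$ has at least $\kappa$ products. The choice $\kappa=1$ is always valid.

The policy is specified by a *configuration* $(\psi,D,\alpha)$. The *basic configuration* is
$$\psi(x)=-2\sum_{i=1}^N\sqrt{x_i/\bar x_i},\qquad D=2(N-\kappa+1),\qquad\alpha=1. \tag{3.3}$$
Section 6.1 introduces a second configuration. For either one, set
$$d=1+\alpha\min\{D,\alpha T\}.$$

A *trial* is one attempt to earn a target $\theta$. Its *deficit* is the sum of $\theta-r_{c_t}$ over its periods so far. A trial is divided into *epochs*, each ending with a no-purchase.

> **Algorithm 1: Trial with target $\theta$, length parameter $n$, and mode low or high**
>
> 1. Set $x_1=\bar x$ and $\eta=\frac15\sqrt{D/(\alpha n)}$. Set $M=2$ in the low mode and $M=\lfloor1/(2\sqrt\eta)\rfloor$ in the high mode.
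> 2. For epochs $\ell=1,2,\dots$:
>    - (a) Draw $A_\ell\in\mathcal S$ so that $\mathbf 1_{A_\ell}$ has conditional mean $x_\ell$.
>    - (b) Offer $\{i\in A_\ell:r_i>\theta\}$ until a no-purchase occurs.
>    - (c) Mark each purchase of product $i$ independently with probability $r_i-\theta$. Let $Y_{\ell,i}$ count the marked purchases of $i$ in this epoch.
>    - (d) If $\eta>1/20$, set $x_{\ell+1}=\bar x$. Otherwise set $\hat\mu_{\ell,i}=\min\{Y_{\ell,i},M\}/x_{\ell,i}$ and
>    $$x_{\ell+1}=\operatorname*{argmax}_{x\in P,\ x\ge\eta\bar x}\ \big\{\eta\langle\hat\mu_\ell,x\rangle-B_\psi(x,x_\ell)\big\}.$$
> 3. Stop with an *alarm* as soon as the deficit exceeds $76\sqrt{dn}$.

The horizon is divided into phases, numbered backward. Let $J=\lceil\log_2T\rceil$ and $t_j=\lceil T2^{-j}\rceil$, so that $t_0=T$ and $t_J=1$. For $1\le j\le J$, phase $j$ consists of periods $t_j+1,\dots,t_{j-1}$. Writing $n_j$ for its length, we have
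$$n_j\le t_j,\qquad T2^{-j}\le t_j\le T2^{1-j}. \tag{3.4}$$
Define
$$W_j=154\,j\sqrt{dt_j},\qquad\Delta_j=W_j/t_j.$$

> **Algorithm 2: Descending-target policy**
>
> 1. Offer any feasible assortment in period 1. Set $u=1$.
> 2. For $j=J,J-1,\dots,1$, repeat the following *test* until phase $j$ ends:
>    - (a) Set $\theta=(u-\Delta_j)_+$.
>    - (b) Run up to $2j$ fresh trials in succession, with target $\theta$ and $n=t_j$, alternating between the two modes.
>    - (c) If all $2j$ trials end with an alarm, *reject* $\theta$ and set $u=\theta$.
>
> A test still running at the end of a phase is abandoned immediately, even in the middle of an epoch.

**Remark 1 (Computation).** Computing $\bar x$ and $x_{\ell+1}$ means maximizing separable concave functions under linear constraints. For the totally unimodular constraints of Agrawal et al. (2019), $P$ is the explicit linear relaxation. Both problems are then convex programs of polynomial size, and step 2(a) of Algorithm 1 is a Carathéodory decomposition. Our analysis assumes that these programs are solved exactly.

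## 4. Main results

We keep only the second part of Assumption 4.1 of Agrawal et al. (2019).

**Assumption 4.1.** The family $\mathcal S$ is downward closed: every subset of a feasible assortment is feasible.

In particular, all singletons are feasible, as is every assortment offered by Algorithm 1.

**Theorem 1 (Performance bound for Algorithm 2).** *Under Assumption 4.1, for all $\mathbf v\in[0,\infty)^N$, $\mathbf r\in[0,1]^N$ and $T\ge1$, Algorithm 2 with the basic configuration satisfies*
$$\mathrm{Reg}_\pi(T,\mathbf v)\le C\sqrt{(N-\kappa+1)T}\le C\sqrt{NT},$$
*where $C$ is an absolute constant. One may take $C=12500$.*

### 4.1. Proof outline

**Attainable targets.** If $\theta\le R^*$, then in at least one of the two modes a trial has probability at most $1/2$ of an alarm.

**Optimism.** A test in phase $j$ therefore rejects an attainable target with probability at most $2^{-j}$. It follows that the final value of $u$ is, in expectation, not far below $R^*$.

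**Bounding the regret.** On every sample path, the total revenue is at least $T$ times the final value of $u$, less $O(\sqrt{dT})$.

The lemmas below make these steps precise. They hold for both configurations and are proved in Appendix A.

### 4.2. Earning an attainable target

Given $\theta$, call the low mode *suitable* if $\max_ig_i>2$, and the high mode suitable otherwise. The policy does not need to know which mode is suitable. An *unstopped trial* is Algorithm 1 run without alarms or a time limit. Each of its epochs is finite almost surely.

**Lemma 4.1.** *Let $0\le\theta\le R^*$ and $n\le T$. An unstopped trial in the suitable mode satisfies*
$$\mathbb E\sum_{\ell=1}^n\big(\theta-g(A_\ell)\big)_+\le37\sqrt{(d-1)n}.$$

**Lemma 4.2.** *Let $0\le\theta\le R^*$ and $n\le T$. A trial in the suitable mode raises an alarm within $n$ periods with probability at most $1/2$.*

### 4.3. The optimistic estimate and the revenue

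Let $u_j$ be the value of $u$ at the end of phase $j$. The final value is $u_1$, taken to be $1$ if $T=1$.

**Lemma 4.3.** $\ T\,\mathbb E(R^*-u_1)_+\le2\sum_{j=1}^JW_j$.

**Lemma 4.4.** *On every sample path,* $\ \sum_{t=1}^Tr_{c_t}\ge Tu_1-1-2\sum_{j=1}^JW_j$.

## 5. Lower bounds and optimality of the proposed policy

Let $\mathcal S=\{S:|S|\le K\}$ with $1\le K\le N$, and put $m=N-K$. Define
$$\mathrm{Reg}^*(N,K,T)=\inf_\pi\sup_{\mathbf r,\mathbf v}\mathrm{Reg}_\pi(T,\mathbf v),$$
where the policy receives $\mathbf r$ and $T$ as input. Also define
$$\Phi(N,K,T)=\sqrt T+\frac mN\min\Big\{T,\sqrt{NT\log(eN/m)}\Big\},$$
with the second term read as zero if $m=0$.

**Theorem 2 (Lower bound for every capacity).** *There is an absolute constant $c>0$ such that, for all $N\ge2$, $1\le K\le N$ and $T\ge1$,*
$$\mathrm{Reg}^*(N,K,T)\ge c\,\Phi(N,K,T).$$

**Remark 2 (Optimality).** The dependence of Theorem 1 on $N$, $\kappa$ and $T$ cannot be improved in general, except by the trivial bound $T$. For $\kappa<N$, allow any subset of $\kappa-1$ designated products together with at most one of the others. Giving the designated products zero attraction leaves a problem with $N-\kappa+1$ products and capacity one. Theorem 2 then gives regret $\Omega(\min\{T,\sqrt{(N-\kappa+1)T}\})$. For $\kappa=N\ge2$, it gives $\Omega(\sqrt T)$.

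### 5.1. Proof overview

For small capacities we use Theorem 1 of Chen and Wang (2018): for an absolute constant $c_0>0$,
$$\mathrm{Reg}^*(N,K,T)\ge c_0\min\{T,\sqrt{NT}\}\qquad\text{whenever }K\le N/4. \tag{5.1}$$

For large capacities, the difficulty lies in deciding which products to omit. We hide one inferior product in each of several blocks. The construction is an MNL analogue of full-information lower bounds for subset selection (Koolen et al. 2010), which Zimmert et al. (2019) apply to the omitted set.

**Lemma 5.1.** *Let $K<N$, $N'=\min\{N,2K\}$, $m'=N'-K$ and $b=\lfloor N'/m'\rfloor\ge2$. Then*
$$\mathrm{Reg}^*(N,K,T)\ge\frac{m'}{24N'}\min\Big\{T,\sqrt{\tfrac16N'T\log b}\Big\}.$$

The term $\sqrt T$ comes from a two-instance argument of the kind used by Agrawal et al. (2019) and Chen et al. (2021).

**Lemma 5.2.** *If $K\ge2$, then $\mathrm{Reg}^*(N,K,T)\ge\sqrt T/120$.*

Both lemmas are proved in Appendix C, using instances with $v_i\le1$.

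### 5.2. Proof of Theorem 2

Write $\Phi=\sqrt T+\Phi_1$. Since $z^2\log(e/z)\le1$ on $(0,1]$, we have $\Phi_1\le\min\{T,\sqrt{NT}\}$. We first show that $\mathrm{Reg}^*=\Omega(\Phi_1)$, which is trivial for $K=N$.

- If $K\le N/4$, use (5.1).
- If $N/4<K<N/2$, Lemma 5.1 has $N'>N/2$, $m'/N'=1/2$ and $b=2$. It gives $\Omega(\min\{T,\sqrt{NT}\})$.
- If $N/2\le K<N$, Lemma 5.1 has $N'=N$ and $m'=m$. It gives $\Omega(\Phi_1)$, because $\log(eN/m)\le\log(e(b+1))\le4\log b$.

For $K\ge2$, Lemma 5.2 supplies the term $\sqrt T$. For $K=1$, we have $m/N\ge1/2$, so $\Phi_1\ge\sqrt T/2$ already. ∎

## 6. Extensions

### 6.1. Matching regret bounds for large capacities

Consider the cardinality constraint with $N/2\le K<N$. Here $\bar x_i=K/N$ for every $i$. The *large-capacity configuration* is
$$\psi(x)=\sum_{i=1}^N\Big[-2\sqrt{x_i/\bar x_i}+(1-x_i)\log(1-x_i)\Big],\qquad D=2m\log\frac{eN}m,\qquad\alpha=\frac mK. \tag{6.1}$$
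The entropy term is that of Zimmert et al. (2019). In our setting it makes the cost of estimation noise proportional to the gain of the omitted products. For the best assortment, this is at most $m/K$ times the gain of the included products.

**Theorem 3 (Minimax regret under a cardinality constraint).** *Run Algorithm 2 with configuration (6.1) if $N/2\le K<N$, and with the basic configuration and $\kappa=K$ otherwise. Its regret is at most $C'\Phi(N,K,T)$ for an absolute constant $C'$. Consequently, uniformly over $N\ge2$, $1\le K\le N$ and $T\ge1$,*
$$\mathrm{Reg}^*(N,K,T)=\Theta\big(\Phi(N,K,T)\big).$$

The proof is in Appendix B.

### 6.2. Unknown selling horizon

**Corollary 6.1.** *The upper bounds of Theorems 1 and 3 hold, with constants multiplied by $3.5$, for a policy that does not know $T$.*

*Proof.* Restart Algorithm 2 on blocks of lengths $1,2,4,\dots$. The blocks of length at most $T$ cover the first $T$ periods. Since $R^*-R(S_t)\ge0$, cutting the last block short does not increase its regret. Each bound has the form $f(T)\sqrt T$ with $f$ nondecreasing, and $\sum_{k\ge0:\,2^k\le T}2^{k/2}\le3.5\sqrt T$. ∎

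## 7. Conclusions and future work

**Summary and main insights.** The worst-case regret of the MNL-Bandit is $O(\sqrt{NT})$, however attractive the products are. Under a cardinality constraint its exact order is $\Phi(N,K,T)$. The upper bounds need optimism about only one number, the optimal revenue.

**Limitations and future research.** Our constants are large, and we make no claim about empirical performance. We have not proved a logarithmic bound for well-separated instances, such as the one available for UCB. Obtaining both guarantees with one policy is a natural next step. Our argument also uses downward closure to remove products priced below the target, so it does not cover constraints that force such products into the assortment.

## Appendix A. Proof of Theorem 1

### A.1. Properties of epochs and of the regularizer

Fix $\theta\in[0,1]$ and consider an unstopped trial. Let $G_\ell\ge0$ be the sum of $r_{c_t}-\theta$ over the purchases in epoch $\ell$. The epoch adds exactly $\theta-G_\ell$ to the deficit. Put $q_i=g_i/(1+g_i)$.

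**Lemma A.1 (Law of an epoch).** *Conditionally on $A_\ell$ and the earlier history:*

1. *$Y_{\ell,i}=0$ for $i\notin A_\ell$, and $\mathbb P(Y_{\ell,i}\ge k)=q_i^k$ for $i\in A_\ell$ and $k\ge1$.*
2. *$G_\ell$ has mean $g(A_\ell)$ and variance at most $g(A_\ell)+g(A_\ell)^2$.*

*Proof.* Let $S$ be the offered set. Products in $A_\ell\setminus S$ have $g_i=0$ and are never purchased.

Take independent Poisson processes with rates $v_i$, $i\in S\cup\{0\}$. The labels of their successive points are independent MNL choices from $S$. The epoch ends at the first point labeled $0$, whose time $\tau$ is exponential with mean one. Given $\tau$, the purchase counts are independent Poisson variables with means $v_i\tau$.

Marked purchases of $i$ form a Poisson process of rate $g_i$. The probability that $k$ of its points precede $\tau$ is $q_i^k$.

Given $\tau$, the variable $G_\ell$ has mean $\tau g(S)$ and variance $\tau\sum_{i\in S}v_i(r_i-\theta)^2\le\tau g(S)$. The laws of total expectation and variance give part 2. ∎

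The next lemma collects what we need from a configuration. For $\mu\in[0,\infty)^N$, write
$$\mu^*=\max_{x\in P}\langle\mu,x\rangle,\qquad\rho(x)=\mu^*-\langle\mu,x\rangle.$$

**Lemma A.2 (Properties of a configuration).** *For both configurations, $\psi$ is differentiable at every iterate of Algorithm 1, and the following hold for every $\mu\ge0$.*

1. *$B_\psi(\mathbf 1_A,\bar x)\le D$ for every maximal $A\in\mathcal S$.*
2. *$1-\bar x_i\le\alpha$ for every $i$.*
3. *$\sum_i\mu_i(z_i-x_i)_+\le\rho(x)+\alpha\mu^*$ for all $x,z\in P$.*
4. *For each iterate $x$ there are numbers $a_i(x)\ge0$ with $\sum_i\mu_ia_i(x)\le2(\rho(x)+\alpha\mu^*)$ such that*
$$\langle h,z-x\rangle-B_\psi(z,x)\le\sum_ia_i(x)\,x_ih_i^2$$
*whenever $z\in P$ and $0\le h_i\sqrt{x_i\bar x_i}\le1/2$ for all $i$.*

*Proof.* We treat the basic configuration here and the other in Appendix B. The iterates have positive coordinates, so $\psi$ is differentiable at them. Direct calculation gives
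$$B_\psi(z,x)=\sum_i\frac{(\sqrt{z_i}-\sqrt{x_i})^2}{\sqrt{x_i\bar x_i}}.$$
By (3.2) and $\bar x_i\le1$,
$$B_\psi(\mathbf 1_A,\bar x)=\sum_{i\in A}\frac1{\bar x_i}-2\sum_{i\in A}\frac1{\sqrt{\bar x_i}}+N\le2(N-|A|). \tag{A.1}$$
This proves part 1. Part 2 holds because $\alpha=1$. The left side of part 3 is at most $\langle\mu,z\rangle\le\mu^*$.

For part 4, fix $i$ and put $w=\sqrt{x_i\bar x_i}$ and $\delta=\sqrt{z_i}-\sqrt{x_i}$. Maximizing a concave quadratic in $\delta$ gives
$$h_i(z_i-x_i)-\frac{\delta^2}w=2h_i\sqrt{x_i}\,\delta-\Big(\frac1w-h_i\Big)\delta^2\le\frac{wx_ih_i^2}{1-h_iw}\le2wx_ih_i^2. \tag{A.2}$$
Take $a_i(x)=2\sqrt{x_i\bar x_i}\le x_i+\bar x_i$. Since $x,\bar x\in P$, we get $\sum_i\mu_ia_i(x)\le2\mu^*$. ∎

### A.2. Learning at a fixed target: Proof of Lemma 4.1

Write $s_\ell=(\theta-g(A_\ell))_+$. We may assume $\theta>0$. Since $n\le T$, it suffices to prove
$$\mathbb E\sum_{\ell=1}^ns_\ell\le37\min\{\alpha n,\sqrt{\alpha Dn}\}. \tag{A.3}$$

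**Short trials.** Suppose $\eta>1/20$, which means $\alpha n<16D$. Then $x_\ell=\bar x$ throughout. By (3.1), $g(A_\ell)\ge\theta\,g(A_\ell\cap S^*)/g(S^*)$, and hence
$$s_\ell\le\theta\,\frac{g(S^*\setminus A_\ell)}{g(S^*)}.$$
Lemma A.2(2) gives $\mathbb Es_\ell\le\alpha$. Since $\alpha n\le4\sqrt{\alpha Dn}$, (A.3) follows.

From now on $\eta\le1/20$, so $\sqrt{\alpha Dn}\le\alpha n$. In both modes $2\le M\le1/(2\sqrt\eta)$.

**Moments of the estimates.** Define the truncated gains
$$\mu_i=\sum_{k=1}^Mq_i^k=g_i(1-q_i^M)\le g_i,$$
and let $\mu^*$ and $\rho$ refer to this vector. Let $\mathbb E_\ell$ denote expectation given the history before $A_\ell$ is drawn. By Lemma A.1,
$$\mathbb E_\ell\,\hat\mu_{\ell,i}=\mu_i,\qquad x_{\ell,i}\,\mathbb E_\ell\,\hat\mu_{\ell,i}^2=\sum_{k=1}^M(2k-1)q_i^k\le5\mu_i. \tag{A.4}$$
The last inequality is immediate if $M=2$ or $q_i=0$. Otherwise the suitable mode is high, so $g_i\le2$. The average of $2k-1$ under the weights $q_i^k$ on $k\le M$ is at most its average on all $k\ge1$, which equals $1+2g_i\le5$.

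**Mirror descent.** Choose a maximal $A^*\in\mathcal S$ with $\mu(A^*)=\mu^*$, and put $z=(1-\eta)\mathbf 1_{A^*}+\eta\bar x$. This point is feasible in step 2(d). By convexity and Lemma A.2(1), $B_\psi(z,x_1)\le D$. By Lemma A.2(2),
$$\rho(z)=\eta\rho(\bar x)\le\eta\sum_{i\in A^*}\mu_i(1-\bar x_i)\le\eta\alpha\mu^*.$$

The optimality condition for $x_{\ell+1}$ and the three-point identity for Bregman divergences give
$$\eta\langle\hat\mu_\ell,z-x_\ell\rangle\le B_\psi(z,x_\ell)-B_\psi(z,x_{\ell+1})+\Big[\eta\langle\hat\mu_\ell,x_{\ell+1}-x_\ell\rangle-B_\psi(x_{\ell+1},x_\ell)\Big]. \tag{A.5}$$
Lemma A.2(4) applies with $h=\eta\hat\mu_\ell$, because $x_\ell\ge\eta\bar x$ implies
$$h_i\sqrt{x_{\ell,i}\bar x_i}\le\eta M\sqrt{\bar x_i/x_{\ell,i}}\le M\sqrt\eta\le\tfrac12.$$
Together with (A.4), it bounds the conditional mean of the bracket in (A.5) by $10\eta^2(\rho(x_\ell)+\alpha\mu^*)$. The left side of (A.5) has conditional mean $\eta(\rho(x_\ell)-\rho(z))$.

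Let $\mathcal R=\mathbb E\sum_{\ell\le n}\rho(x_\ell)$. Summing (A.5) yields
$$\eta(\mathcal R-\eta\alpha n\mu^*)\le D+10\eta^2(\mathcal R+\alpha n\mu^*).$$
Since $10\eta\le1/2$,
$$\mathcal R\le2D/\eta+22\eta\alpha n\mu^*. \tag{A.6}$$

**Removing the truncation.** We claim that every $x\in P$ satisfies
$$(\theta-\langle g,x\rangle)_+\le\frac{2\rho(x)}{\max\{1,\mu^*\}}+40\eta\alpha. \tag{A.7}$$
The right side is nonnegative, so it is enough to bound $\theta-\langle g,x\rangle$.

If $\mu^*\ge1$, then $\theta-\langle g,x\rangle\le1-\langle\mu,x\rangle/\mu^*=\rho(x)/\mu^*$.

Suppose $\mu^*<1$. Then the suitable mode is high. Indeed, in the low mode a product with $g_i>2$ would give $\mu^*\ge\mu_i>\frac23+\frac49>1$, since singletons are feasible. Thus $q_i\le2/3$ for all $i$. With $\beta=(2/3)^M\le4/9$, we obtain
$$0\le g_i-\mu_i\le\frac\beta{1-\beta}\,\mu_i.$$
By (3.1) and Lemma A.2(3),
$$\begin{aligned}
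\theta-\langle g,x\rangle&\le\langle\mu,\mathbf 1_{S^*}-x\rangle+\langle g-\mu,\mathbf 1_{S^*}-x\rangle\\
&\le\rho(x)+\frac\beta{1-\beta}\big(\rho(x)+\alpha\big)\le2\rho(x)+2\beta\alpha.
\end{aligned}$$
Finally, $M+1>1/(2\sqrt\eta)$ gives $\beta/\eta<4(M+1)^2(2/3)^M$. The last expression is largest at $M=4$, where it equals $1600/81<20$. This proves (A.7).

Apply (A.7) with $x=\mathbf 1_{A_\ell}$. Since $\rho$ is affine, $\mathbb E\rho(\mathbf 1_{A_\ell})=\mathbb E\rho(x_\ell)$. By (A.6),
$$\mathbb E\sum_{\ell=1}^ns_\ell\le\frac{4D}\eta+84\eta\alpha n=36.8\sqrt{\alpha Dn}.$$
This proves (A.3). ∎

### A.3. False alarms: Proof of Lemma 4.2

Couple the trial with an unstopped one. Every purchase decreases the deficit, so an alarm can occur only at the end of an epoch. At most $n$ epochs end in $n$ periods. An alarm within $n$ periods therefore implies
$$Z:=\max_{0\le L\le n}\sum_{\ell=1}^L(\theta-G_\ell)>76\sqrt{dn}.$$

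Define
$$\xi_\ell=\frac{g(A_\ell)-G_\ell}{\max\{1,g(A_\ell)\}}.$$
By Lemma A.1(2), these are martingale differences with conditional variance at most $2$. Since $G_\ell\ge0$ and $\theta\le1$,
$$\theta-G_\ell\le\theta-\frac{G_\ell}{\max\{1,g(A_\ell)\}}=\theta-\min\{1,g(A_\ell)\}+\xi_\ell\le s_\ell+\xi_\ell.$$
Lemma 4.1, Doob's $L^2$ inequality and the Cauchy–Schwarz inequality give
$$\mathbb EZ\le37\sqrt{(d-1)n}+2\sqrt{2n}\le\sqrt{37^2+8}\,\sqrt{dn}\le38\sqrt{dn}.$$
As $Z\ge0$, Markov's inequality completes the proof. ∎

### A.4. Properties of the estimate $u$: Proofs of Lemmas 4.3 and 4.4

A trial with target zero never raises an alarm. Hence every rejection in phase $j$ decreases $u$ by exactly $\Delta_j$.

**Proof of Lemma 4.3.** Call a rejection *false* if its target is at most $R^*$. Let $F_j^-$ count the false rejections in phase $j$. Before the first false rejection we have $u\ge R^*$, and all later rejections are false. Therefore
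$$(R^*-u_1)_+\le\sum_j\Delta_jF_j^-.$$

Consider a test in phase $j$ with target at most $R^*$. Rejection requires alarms in all $j$ of its trials in the suitable mode. Each starts afresh and lasts at most $n_j\le t_j$ periods. Applying Lemma 4.2 conditionally at the start of each such trial shows that the test has conditional probability at most $2^{-j}$ of rejection.

A test that does not reject lasts until the phase ends. Thus $\mathbb P(F_j^-\ge k)\le2^{-jk}$, and $\mathbb EF_j^-\le2^{1-j}$. By (3.4),
$$T\Delta_j\,\mathbb EF_j^-\le2W_j\,\frac{T2^{-j}}{t_j}\le2W_j.$$
Summing over $j$ proves the lemma. ∎

**Proof of Lemma 4.4.** The deficit increases by at most one per period. Each trial in phase $j$, completed or abandoned, therefore has deficit at most $76\sqrt{dt_j}+1\le77\sqrt{dt_j}$. Each test has total deficit at most $W_j$.

Let $F_j$ count all rejections in phase $j$. The phase contains at most $F_j+1$ tests, and each has target at least $u_j-\Delta_j$. Since $n_j\Delta_j\le W_j$, the revenue of the phase is at least
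$$n_j(u_j-\Delta_j)-(F_j+1)W_j\ge n_ju_j-F_jW_j-2W_j. \tag{A.8}$$

We have
$$u_j=u_1+\sum_{k<j}F_k\Delta_k,\qquad\sum_{j>k}n_j=t_k-1,\qquad\sum_kF_k\Delta_k=1-u_1.$$
Using $\Delta_kt_k=W_k$, we get
$$\sum_jn_ju_j=(T-1)u_1+\sum_kF_k\Delta_k(t_k-1)=Tu_1-1+\sum_kF_kW_k.$$
Sum (A.8) over $j$. The terms $F_jW_j$ cancel, and the lemma follows. ∎

### A.5. Putting it all together: Proof of Theorem 1

Lemmas 4.3 and 4.4 give
$$\mathrm{Reg}_\pi(T,\mathbf v)\le T\,\mathbb E(R^*-u_1)+1+2\sum_jW_j\le1+4\sum_jW_j.$$
By (3.4),
$$\sum_jW_j\le154\sqrt{dT}\sum_{j\ge1}j\,2^{(1-j)/2}=\frac{154\sqrt{dT}}{(1-2^{-1/2})^2}\le1796\sqrt{dT}.$$
Hence, for either configuration,
$$\mathrm{Reg}_\pi(T,\mathbf v)\le7200\sqrt{dT}. \tag{A.9}$$
For the basic configuration, $d\le1+D\le3(N-\kappa+1)$. Since $7200\sqrt3<12500$, Theorem 1 follows. ∎

## Appendix B. Proof of Theorem 3

**Proof of Lemma A.2 for the large-capacity configuration.** The point $\bar x$ is feasible in step 2(d), and all its coordinates are below one. From a feasible point with a coordinate equal to one, the objective has directional derivative $+\infty$ toward $\bar x$. So all iterates lie in $(0,1)^N$, where $\psi$ is differentiable.

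With $y_i=1-x_i$ and $y_i'=1-z_i$, the entropy term adds
$$E_i(z,x)=y_i'\log(y_i'/y_i)-y_i'+y_i\ge0$$
to the $i$th coordinate of $B_\psi(z,x)$.

*Part 1.* If $|A|=K$, then $\sum_iE_i(\mathbf 1_A,\bar x)=m\log(N/m)$. With (A.1), this gives $B_\psi(\mathbf 1_A,\bar x)\le2m+m\log(N/m)\le D$.

*Part 2.* We have $1-\bar x_i=m/N\le\alpha$.

*Part 3.* The number $\mu^*$ is the sum of the $K$ largest coordinates of $\mu$, and each of the other $m$ coordinates is at most $\mu^*/K$. Thus
$$\sum_i\mu_i(1-x_i)=\rho(x)+\Big(\sum_i\mu_i-\mu^*\Big)\le\rho(x)+\alpha\mu^*. \tag{B.1}$$
Now use $(z_i-x_i)_+\le1-x_i$.

*Part 4.* Maximizing over $y_i'\ge0$, with the maximum at $y_i'=y_ie^{-h_i}$, gives
$$h_i(z_i-x_i)-E_i(z,x)\le y_i(e^{-h_i}-1+h_i)\le\tfrac12y_ih_i^2.$$
Both parts of the divergence are nonnegative in each coordinate. We may therefore use the smaller of this bound and (A.2), taking
$$a_i(x)=\min\Big\{2\sqrt{x_i\bar x_i},\ \frac{1-x_i}{2x_i}\Big\}.$$
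Then $a_i(x)\le2(1-x_i)$: use the second entry if $x_i\ge1/4$, and the first otherwise. Part 4 now follows from (B.1). ∎

**Proof of Theorem 3.** If $N/2\le K<N$, then $\alpha\le2m/N$ and $\alpha D\le4m^2\log(eN/m)/N$. Hence
$$\sqrt{dT}\le\sqrt T+\min\{\alpha T,\sqrt{\alpha DT}\}\le2\Phi(N,K,T),$$
and (A.9) gives the upper bound.

If $K=N$, Theorem 1 with $\kappa=N$ gives $C\sqrt T$. If $K<N/2$, then $\Phi\ge\frac12\min\{T,\sqrt{NT}\}$, and the bound follows from Theorem 1 and $\mathrm{Reg}_\pi\le T$.

The matching lower bound is Theorem 2. ∎

## Appendix C. Lower bounds

Fix the revenues and a policy. Let $\mathbb P_{\mathbf v}$ be the law of the full history, including the policy's randomization.

**Lemma C.1.** *If $v_i'>0$ whenever $v_i\ne v_i'$, then*
$$\mathrm{KL}(\mathbb P_{\mathbf v}\,\|\,\mathbb P_{\mathbf v'})\le T\sum_{i:\,v_i\ne v_i'}\frac{(v_i-v_i')^2}{v_i'}.$$

*Proof.* Fix $S$, and put $w=1+\sum_{i\in S}v_i$ and $w'=1+\sum_{i\in S}v_i'$. The following sums range over $i\in S$ with $v_i\ne v_i'$. By $\log a\le a-1$, the divergence of one choice is
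$$\frac1w\sum_iv_i\log\frac{v_i}{v_i'}+\log\frac{w'}w\le\frac1w\sum_i\Big[v_i\Big(\frac{v_i}{v_i'}-1\Big)+v_i'-v_i\Big]=\frac1w\sum_i\frac{(v_i-v_i')^2}{v_i'}.$$
Now use $w\ge1$ and the chain rule. ∎

### C.1. Proof of Lemma 5.1

Set all revenues to one, and give products outside $[N']$ zero attraction. Let
$$a=\frac1{N'},\qquad\epsilon^2=\min\Big\{1,\frac{\log b}{6aT}\Big\}.$$
Choose disjoint blocks $I_1,\dots,I_{m'}\subseteq[N']$, each of size $b$. Draw $i_k$ uniformly from $I_k$, independently over $k$. These $m'$ products have attraction $a(1-\epsilon)$. The other $K$ products in $[N']$ have attraction $a$ and form an optimal assortment, with total attraction $Ka\le1$.

**Regret in one period.** By a fixed rule, choose $O_t\subseteq[N']\setminus S_t$ with $|O_t|=m'$. Let $X_t=|\{k:i_k\in O_t\}|$. The total attraction of $S_t$ is at most that of $[N']\setminus O_t$, which is $Ka-a\epsilon(m'-X_t)$. The function $V\mapsto V/(1+V)$ has slope at least $1/4$ on $[0,1]$, so
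$$R^*-R(S_t)\ge\tfrac14a\epsilon\,(m'-X_t). \tag{C.1}$$

**Information bound.** Let $\mathbb P$ be the joint law of $(i_1,\dots,i_{m'})$ and the history. Under a second law $\mathbb Q$, draw the indices in the same way, but generate the history independently of them, with attraction $a$ for all products in $[N']$. By Lemma C.1,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le Tm'a\epsilon^2\le\tfrac16m'\log b.$$
Under $\mathbb Q$, the set $O_t$ is independent of the indices. The arithmetic–geometric mean inequality gives
$$\mathbb E_{\mathbb Q}\big[b^{X_t}\mid O_t\big]=\prod_{k=1}^{m'}\Big(1+\frac{b-1}b|O_t\cap I_k|\Big)\le\Big(2-\frac1b\Big)^{m'}\le b^{2m'/3}.$$
The last step uses $(3/2)^3\le2^2$ when $b=2$, and $2^3\le b^2$ when $b\ge3$.

Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ with $f=X_t\log b$. It gives $\mathbb E_{\mathbb P}X_t\le5m'/6$. By (C.1), the regret averaged over the instances is at least $Ta\epsilon m'/24$, which is the stated bound. ∎

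### C.2. Proof of Lemma 5.2

Let $\epsilon=1/(2\sqrt T)$, $r_1=1$, $r_2=1/3$, $v_2=1$, and $v_i=r_i=0$ for $i>2$. Consider the two instances $v_1=(1\pm\epsilon)/2$, with laws $\mathbb P_\pm$. We have $R(\emptyset)=0$, $R(\{2\})=1/6$, and
$$R(\{1\})=\frac13\pm\frac\epsilon{3(1+v_1)},\qquad R(\{1,2\})=\frac13\pm\frac\epsilon{3(2+v_1)}.$$
Since $v_1\le3/4$, the last two revenues differ by at least $\epsilon/15$. Offering product 2 therefore loses at least $\epsilon/15$ in the plus instance. Omitting it loses at least $\epsilon/15$ in the minus instance.

Lemma C.1 gives $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le2T\epsilon^2=1/2$. By Pinsker's inequality,
$$\mathbb P_+(2\in S_t)+\mathbb P_-(2\notin S_t)\ge\tfrac12\qquad\text{for every }t.$$
The two regrets sum to at least $T\epsilon/30=\sqrt T/60$, so one of them is at least $\sqrt T/120$. ∎
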